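# Absorbing Configurations and the Exact Threshold for Causal Mixture Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent class that confounds a treatment can be recovered when the observed variables split into blocks that are independent within each class. Such a model can be identified only if it has no more parameters than the observed table. Two conjectures predict that, with short lists of exceptions, strictly fewer parameters always suffice and equally many never do. We prove both conjectures for a set of table formats that has density one for every number $d\ge 3$ of blocks. The set also contains all but finitely many formats with a bounded number of categories per block. The proof moves some classes into special position, where they leave behind freely adjustable directions. As a consequence, the full mixture, the mixture of treatment effects and the average treatment effect lose generic identifiability at exactly the same number of classes, provided some block has at least five categories.

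## 1 INTRODUCTION

### 1.1 Causal Mixtures

Mazaheri, Squires and Uhler (2024) order causal questions about a latent class $U$ into a hierarchy. Level 2 asks for the full mixture, level 3 for the mixture of treatment effects (MTE), and level 4 for the average treatment effect (ATE). Their guarantees rest on rank conditions. They point out that observable moments multiply much faster than parameters as the covariates grow richer. This raises the question of how many classes a given set of covariates can resolve.

**Formal Setting** We work with the following model.

- There are $k$ latent classes $U\in[k]$.
- There are $d\ge3$ observed blocks, independent given $U$.
- Block $j$ has $n_j$ categories, with $n_1\ge\dots\ge n_d\ge2$.

In the causal application, one block is the treatment–outcome pair $(T,Y)$ and the others are covariates. The observed table is a sum of $k$ rank-one tensors of *format* $(n_1,\dots,n_d)$.

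### 1.2 Counting Parameters

Put
$$N=\prod_j n_j,\qquad \delta=1+\sum_j(n_j-1).$$
The table has $N-1$ degrees of freedom and the model has $k\delta-1$ parameters, so identification fails when $k\delta>N$. The other two cases are the subject of two conjectures, both stated over $\mathbb C$.

**Below the Count** Generic identifiability is expected whenever $k\delta<N$, apart from the exceptions listed by Chiantini, Ottaviani and Vannieuwenhoven (2014). They verified this by computer for $N\le15000$.

**At the Count** Hauenstein, Oeding, Ottaviani and Sommese (2019) conjectured that it always fails when $k\delta=N$, except in the formats $(n,n,2)$, $(5,4,3)$ and $(3,2,2,2)$.

### 1.3 Contributions

Theorem 2 proves both conjectures for every format satisfying one of the following conditions.

- **(a)** $N\ge4000\,\delta^3$.
- **(b)** $n_1\le Rn_2$ and $n_3\ge C_R\sqrt{n_1}$ for some $R\ge1$, where $C_R$ is a constant depending only on $R$.

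We call these formats *rich*. If the $n_j$ are bounded, (a) excludes only finitely many formats. For large $n$, (b) covers every format with all $n_j\in[n/R,n]$. Since $R$ is arbitrary, rich formats have density one for each fixed $d\ge3$. The case $k\delta=N$ occurs infinitely often among them, for example in the formats $(2n-2,n,n)$ with $n$ even. Theorem 5 transfers the threshold to MTEs and ATEs.

### 1.4 Related Works

**Mixtures** Allman, Matias and Rhodes (2009) derived generic identifiability from the theorem of Kruskal (1977). Recent causal work under rank conditions includes Saha, Bates and Shah (2026) and Virk, Mazaheri and Wu (2026). For three blocks of size $n$, Kruskal's condition allows about $3n/2$ classes, while the parameter count allows about $n^2/3$.

**Secant Varieties** Abo, Ottaviani and Peterson (2009) studied when the model has the expected dimension. Casarotti and Mella (2019) and Massarenti and Mella (2022) deduce identifiability of $k$ classes from the expected dimension for $k+1$ classes. This route needs $(k+1)\delta\le N$, so it cannot reach $k=\lfloor N/\delta\rfloor$. Blomenhofer and Casarotti (2023) obtain the expected dimension for $k\le N/\delta-\delta$ in every format, and identifiability for one class fewer. The symmetric analogues of the two conjectures were proved by Chiantini, Ottaviani and Vannieuwenhoven (2017) and by Galuppi and Mella (2019).

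**Methods** Lemmas 6 and 7 adapt the stationarity argument of Blomenhofer and Casarotti, which they trace to Ådlandsvik and Nenashev. The Hessian criterion in Section 3.3 comes from the theory of contact loci (Chiantini and Ciliberto, 2002; Chiantini et al., 2014). Reserving flexible pieces to finish an approximate construction is the absorbing method of combinatorics (Rödl, Ruciński and Szemerédi, 2006). We contribute absorbers for tangent spaces and use them to control a Hessian.

## 2 PRELIMINARIES

**Tensors** Let $V=V_1\otimes\dots\otimes V_d$ with $V_j=\mathbb C^{n_j}$. Let $G=\prod_j GL(V_j)$ and $w=\delta-n_1$. A *cell* is a standard basis tensor. A *slice* is the set of cells with one coordinate fixed. "General" means outside a proper algebraic subset.

The nonzero rank-one tensors form a smooth irreducible variety $\mathcal X$ of dimension $\delta$. Its tangent space $\mathbb T_x$ is spanned by the tensors obtained by changing one factor of $x$. For $\mathbf x\in\mathcal X^k$ put $\Lambda(\mathbf x)=\sum_l\mathbb T_{x_l}$. This is the image of the differential of $\phi(\mathbf x)=\sum_l x_l$. We call $\mathbf x$ *regular* if $\dim\Lambda(\mathbf x)=k\delta$.

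If $V_j=Z_j\oplus Z_j'$ and all the points lie in $\bigotimes_j Z_j$, then
$$\Lambda(\mathbf x)=\Lambda_Z(\mathbf x)\oplus\bigoplus_j Z_j'\otimes M_j. \tag{1}$$
Here $\Lambda_Z$ is computed in $\bigotimes_j Z_j$, and $M_j$ is spanned by the points with factor $j$ deleted.

**Hessians** Suppose $F\in V^*$ vanishes on $\mathbb T_x$. Choose bases in which $x$ is a cell. The Hessian of $F$ at $x$ is a symmetric matrix indexed by the $\delta-1$ ways to change one coordinate of $x$. Its entries are the values of $F$ on the cells differing from $x$ in exactly two coordinates, and its diagonal blocks vanish.

Its rank is at most $\min(\delta-1,2w)$. We call $F$ *good at $x$* if equality holds, which is an open condition. The kernel of a good Hessian contains only first-factor directions. Indeed, if the rank is $2w<\delta-1$, the block joining the first factor to the others has rank $w$, and its left kernel is the whole kernel.

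For $\delta\ge7$ there is a good form $F^\circ$ whose Hessian is the adjacency matrix of a graph of maximum degree at most two, and which vanishes on all other cells. If $n_1-1\ge w$, match the $w$ other directions to first-factor directions. Otherwise take a perfect matching with no edge inside a factor. If $\delta-1$ is odd, first set aside a triangle across the three largest factors.

**Known Results** We use the following.

- *Rado (1942).* Subspaces $E_1,\dots,E_g$ contain independent vectors $e_i\in E_i$ if $\dim\sum_{i\in I}E_i\ge|I|$ for all $I$.
- *Trisecant lemma* (Chiantini and Ciliberto, 2002). On an irreducible nondegenerate projective variety of codimension at least $k$, the span of $k$ general points contains no further point of the variety.
- In format $(2,2,2,2)$, three general tangent spaces span dimension $14$ (Abo et al., 2009).
- In format $(2,2,2,2,2)$, five general points are regular and their sum has exactly two decompositions (Bocci and Chiantini, 2013).

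**Ambiguous Quintuples** Non-identifiability will come from five classes in special position.

**Lemma 1.** *Suppose that $d\ge5$, or that $n_1\ge5$ and either $d\ge4$ or $n_3\ge3$. There is an irreducible $G$-stable family $\mathcal D\subset\mathcal X^5$ whose general member is regular and has the same sum as a second general member, which is not a permutation of it. If $n_1\ge5$, the members for which both quintuples have positive entries are Zariski dense.*

*Proof.* If $n_1\le4$, use general quintuples in sub-formats $(2,2,2,2,2,1,\dots,1)$. They are regular by (1).

Now let $n_1\ge5$. Inside $V_2\otimes\dots\otimes V_d$, take a Segre variety of sub-format $(3,3,1,\dots,1)$ or $(2,2,2,1,\dots,1)$. Both have degree six and codimension four in their span. So the span $M$ of five general points $y_1,\dots,y_5$ meets the variety transversally, in those points and a sixth point $y_0=\sum_l c_ly_l$ with all $c_l\ne0$.

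Put $x_l=u_l\otimes y_l$ with general $u_l\in V_1$. Suppose $\sum_l(\dot u_l\otimes y_l+u_l\otimes\dot y_l)=0$. The $u_l$ are independent, so each $\dot y_l$ lies in $M$. By transversality $\dot y_l$ is a multiple of $y_l$. The $y_l$ are independent, so every summand vanishes and the quintuple is regular. Moreover,
$$\sum_{l=1}^5u_l\otimes y_l=\frac{u_1}{c_1}\otimes y_0+\sum_{l=2}^5\Big(u_l-\frac{c_l}{c_1}u_1\Big)\otimes y_l .$$
This exchange is a rational involution, so it preserves generality.

If $y_1,\dots,y_5$ are real, so is $y_0$. Real changes of basis and changes of sign make all six positive. Then some $c_l$ is positive, say $c_1$. Both quintuples are positive when all $u_l$ are positive and $u_1$ is small. These conditions define a nonempty open set of real parameters, which is Zariski dense. ∎

## 3 THE THRESHOLD

**Theorem 2.** *Let the format be rich.*

1. *If $k\delta<N$, a general sum of $k$ rank-one tensors has no other decomposition into at most $k$ rank-one tensors, up to order.*
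2. *If $k\delta=N$, a general tensor has finitely many decompositions into $k$ rank-one tensors, and at least two. If $n_1\ge5$, every tensor in some nonempty open set of real tensors has two decompositions with positive entries.*

When $k\delta>N$, the fibers of $\phi$ have positive dimension. So a rich format is generically identifiable if and only if $k\delta<N$.

### 3.1 Main Insight

General tangent spaces are known to be independent until about $\delta^2$ dimensions of $V$ remain. We place some points so that their tangent spaces satisfy $g\gg\delta^2$ linear relations, each of which can be broken separately. Breaking a relation releases one vector, which we may choose freely in a plane. Rado's theorem then fills the remaining dimensions exactly.

The same freedom lets us choose a form $F$ while $g$ dimensions are still available, and then pick the released vectors inside $\ker F$. This gives a good Hessian even when $N-k\delta=1$.

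### 3.2 Absorbing Systems

Uniqueness for $k$ terms implies uniqueness for $k-1$ terms, by adding a general term. We may therefore assume that $q=N-k\delta$ lies in $[0,\delta]$.

An *absorbing system* on $h<k$ points consists of a subspace $B$ of dimension $h\delta-g$ and planes $E_1,\dots,E_g\subset V$, with $g\ge24$, satisfying three conditions.

- **(A1)** For every choice of $e_i\in E_i$ there is a curve $\mathbf x(\tau)\in\mathcal X^h$ such that each vector of $B+\langle e_1,\dots,e_g\rangle$ is a limit, as $\tau\to0$, of vectors in $\Lambda(\mathbf x(\tau))$. Five of the points are constant and form a member of $\mathcal D$.
- **(A2)** Let $I\subset[g]$ and $D_I=k\delta-g+2|I|$. If $|D_I-N|>g/4$, then $B$, the $E_i$ with $i\in I$, and $k-h$ general tangent spaces span dimension $\min(N,D_I)$.
- **(A3)** For $k-h$ general points, some form vanishing on $B$ and on their tangent spaces is good at the first of them.

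**Proposition 3.** *Every rich format has an absorbing system.*

The proof is given in Appendix B under (a) and in Appendix C under (b).

**Lemma 4.** *Given an absorbing system, some point of $\mathcal D\times\mathcal X^{k-5}$ is regular. If $q\ge1$, then for general $\mathbf x\in\mathcal X^k$ some form vanishing on $\Lambda(\mathbf x)$ is good at every $x_l$.*

*Proof.* Let $Q$ be the quotient of $V$ by $B$ and $k-h$ general tangent spaces. By (A2) with $I=\emptyset$, it has dimension $g+q$. Let $r(I)$ be the dimension of the image of $\sum_{i\in I}E_i$ in $Q$. By (A2),
$$r(I)=2|I|\ \text{ if }\ 2|I|<\tfrac34g+q,\qquad r(I)=g+q\ \text{ if }\ 2|I|>\tfrac54g+q.$$
In between, monotonicity gives $r(I)\ge\frac34g+q-2\ge|I|+1$. Hence
$$r(I)\ge|I|+\min(q,1)\quad\text{for all } I\neq\emptyset. \tag{2}$$
By Rado's theorem, general $e_i\in E_i$ are independent in $Q$. Adjoin the $k-h$ general points to the curve from (A1). For small $\tau\ne0$ the resulting configuration is regular, and its span converges to the preimage of $\langle e_1,\dots,e_g\rangle\subset Q$.

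Now let $q\ge1$. By (2), Rado's theorem still applies when any one $E_i$ is listed twice. So for general $e$, no $E_i$ maps into $\langle e_1,\dots,e_g\rangle$. There is therefore an $F\in Q^*$ that kills every $e_i$ and kills no $E_i$.

For each $F'$ near $F$ we can choose $e_i'\in E_i\cap\ker F'$ near $e_i$, and these vectors remain independent. By (A3), the forms that are good at the first general point are dense in $Q^*$. Choose $F'$ among them.

Along the curve associated with $e'$, the annihilators of the spans converge to a space containing $F'$. So some regular configuration has an annihilating form that is good at one of its points. The pairs $(\mathbf x,F)$ with $\mathbf x$ regular and $F\in\Lambda(\mathbf x)^\perp$ form an irreducible variety, invariant under permuting the points. A general pair is therefore good at every point. ∎

### 3.3 Recovery Below the Count

We prove Theorem 2(1). By Lemma 4, $\phi$ is generically finite onto the closure $\sigma$ of its image. Let $P\in\sigma$ be general. It is not a sum of fewer than $k$ terms, by dimension. All its preimages are general configurations, and $\phi$ is a local isomorphism onto $\sigma$ at each of them.

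Let $\mathbf x$ and $\mathbf x'$ be two preimages. Then $\Lambda(\mathbf x)=\Lambda(\mathbf x')=:\Lambda$, the tangent space of $\sigma$ at $P$. Write $x_l=u_l\otimes y_l$ and $x_l'=u_l'\otimes y_l'$ with $u_l,u_l'\in V_1$.

Fix $i$. The tensor $P+\tau x_i'$ comes from rescaling one term of $\mathbf x'$, so for small $\tau$ the tangent space of $\sigma$ there is still $\Lambda$. Lift this path to $\mathbf x(\tau)$ with $\mathbf x(0)=\mathbf x$. Then $\Lambda(\mathbf x(\tau))=\Lambda$.

Take $F\in\Lambda^\perp$ good at every $x_l$. It vanishes on $\mathbb T_{x_l(\tau)}$ for all small $\tau$. So the velocity $\dot x_l$ lies, modulo $x_l$, in the kernel of the Hessian. Thus $\dot x_l\in V_1\otimes y_l$. Since $x_i'=\sum_l\dot x_l$, we get $y_i'\in\langle y_1,\dots,y_k\rangle$.

Rich formats have $N/n_1\ge2\delta$, so $N/n_1-k>(N/n_1)\,w/\delta\ge w+1$. The trisecant lemma therefore applies to the Segre variety of the last $d-1$ factors, and each $y_i'$ is proportional to some $y_l$. Both lists are linearly independent, so they agree up to order and scale. Independence then gives $\mathbf x'=\mathbf x$ up to order. ∎

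### 3.4 Failure at the Count

We prove Theorem 2(2). By Lemma 4, a general point of the irreducible family $\mathcal D\times\mathcal X^{k-5}$ is regular. By Lemma 1, so is the configuration obtained by exchanging its quintuple. The two configurations have the same sum and are not permutations of each other.

Since $k\delta=N$, the map $\phi$ is a local isomorphism onto $V$ at both. Every nearby tensor therefore has two decompositions, and $\phi$ is dominant and generically finite. If $n_1\ge5$, Lemma 1 lets us take both configurations positive, and the real inverse function theorem gives the last claim. ∎

## 4 THE HIERARCHY OF IDENTIFIABILITY

Let one block be $(T,Y)$ with $T$ and $Y$ binary, and assume $Y^{(t)}\perp\!\!\!\perp T\mid U$. The MTE is the list of class probabilities and class effects $\mathbb E(Y^{(1)}-Y^{(0)}\mid U=u)$. Call a quantity *generically identifiable* if, for almost every parameter value, all $k$-class models with the same table agree on it up to relabeling.

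**Theorem 5.** *In a rich format with $n_1\ge5$, each of the full mixture, the MTE and the ATE is generically identifiable if and only if $k\delta<N$.*

*Proof.* Each quantity determines the next. If $k\delta<N$, Theorem 2(1) identifies the full mixture, since a proper algebraic subset has measure zero among positive parameters. It remains to treat the ATE when $k\delta\ge N$. We leave the total mass unnormalized.

Write $x_l=s_l\otimes z_l$, where $s_l$ is the $(T,Y)$ factor, and let $|\cdot|$ denote the sum of entries. The ATE multiplied by the total mass is
$$A(\mathbf x)=\sum_l|z_l|\,(\alpha+\alpha')(s_l)\left(\frac{\beta(s_l)}{\alpha(s_l)}-\frac{\beta'(s_l)}{\alpha'(s_l)}\right).$$
Here $\alpha,\alpha',\beta,\beta'$ give the mass of $\{T=1\}$, $\{T=0\}$, $\{T=1,Y=1\}$ and $\{T=0,Y=1\}$.

There is a nonempty open set of positive $\mathbf x$ whose sum has a different positive decomposition $\mathbf x'$. This follows from Section 3.4 if $k\delta=N$, and from the constant rank theorem if $k\delta>N$. We may assume that within each decomposition the $(T,Y)$ factors are pairwise non-proportional.

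As $\gamma$ varies in $G$, the four forms composed with $\gamma$ vary freely, and $z\mapsto|\gamma z|$ is a general rank-one functional $\ell$. As a function of $\alpha$, the quantity $A(\gamma\mathbf x)$ has a pole along $\alpha(s_l)=0$ with polar part $\alpha'(s_l)\beta(s_l)\ell(z_l)/\alpha(s_l)$. So the rational function $\gamma\mapsto A(\gamma\mathbf x)$ determines every $s_l\otimes z_l$.

Hence $A(\gamma\mathbf x)\ne A(\gamma\mathbf x')$ for almost every real $\gamma$ near the identity. These two models are positive and have the same table. By Fubini's theorem, the ATE is unidentified on a set of parameters of positive measure. ∎

## 5 DISCUSSION

**Covariate Richness** In rich formats the covariates resolve exactly $\lceil N/\delta\rceil-1$ classes. Once the blocks are conditionally independent, asking only for an MTE or an ATE does not raise this number in the setting of Theorem 5. The advantage of levels 3 and 4 lies in the extra edges that they permit.

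**Remaining Formats** We have not proved either conjecture in full. When $N<4000\delta^3$, our argument leaves open the formats with one dominant block and those with $n_3\ll\sqrt{n_1}$. These include a binary treatment and outcome with only two covariate blocks. The constants are not optimized, so small formats are also outside the theorem.

**Estimation** The results concern the population table. They give no bound on sample size or running time near the threshold.

## References

- Abo, H., Ottaviani, G., and Peterson, C. (2009). Induction for secant varieties of Segre varieties. *Trans. Amer. Math. Soc.* 361.
- Allman, E. S., Matias, C., and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37.
- Blomenhofer, A. T. and Casarotti, A. (2023). Nondefectivity of invariant secant varieties. arXiv:2312.12335.
- Bocci, C. and Chiantini, L. (2013). On the identifiability of binary Segre products. *J. Algebraic Geom.* 22.
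- Casarotti, A. and Mella, M. (2019). From non defectivity to identifiability. arXiv:1911.00780.
- Chiantini, L. and Ciliberto, C. (2002). Weakly defective varieties. *Trans. Amer. Math. Soc.* 354.
- Chiantini, L., Ottaviani, G., and Vannieuwenhoven, N. (2014). An algorithm for generic and low-rank specific identifiability of complex tensors. *SIAM J. Matrix Anal. Appl.* 35.
- Chiantini, L., Ottaviani, G., and Vannieuwenhoven, N. (2017). On generic identifiability of symmetric tensors of subgeneric rank. *Trans. Amer. Math. Soc.* 369.
- Galuppi, F. and Mella, M. (2019). Identifiability of homogeneous polynomials and Cremona transformations. *J. Reine Angew. Math.* 757.
- Hauenstein, J. D., Oeding, L., Ottaviani, G., and Sommese, A. J. (2019). Homotopy techniques for tensor decomposition and perfect identifiability. *J. Reine Angew. Math.* 753.
- Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra Appl.* 18.
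- Massarenti, A. and Mella, M. (2022). Bronowski's conjecture and the identifiability of projective varieties. arXiv:2210.13524.
- Mazaheri, B., Squires, C., and Uhler, C. (2024). Synthetic potential outcomes and causal mixture identifiability. arXiv:2405.19225.
- Rado, R. (1942). A theorem on independence relations. *Quart. J. Math.* 13.
- Rödl, V., Ruciński, A., and Szemerédi, E. (2006). A Dirac-type theorem for 3-uniform hypergraphs. *Combin. Probab. Comput.* 15.
- Saha, A., Bates, S., and Shah, D. (2026). Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006.
- Virk, H., Mazaheri, B., and Wu, Y. (2026). The spectral structure of latent treatment effects. arXiv:2607.10926.

## A Spans of General Subspaces

Fix subspaces $\Theta,S_1,\dots,S_p\subset V$. Put $s_i=\dim S_i$ and $s=\sum_i s_i$. For $m\in\mathbb N^p$, let $\Lambda_m$ be the sum of $\Theta$ and $m_i$ general $G$-translates of each $S_i$. Let $f_i(m)$ be the dimension in which a further general translate of $S_i$ meets $\Lambda_m$.

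Call $m$ *stationary* if $f(m)=f(m+\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$. The $f_i$ are nondecreasing and their sum is at most $s$. So one of $m,m+\mathbf 1,\dots,m+s\mathbf 1$ is stationary. If $f(m)=0$, the sum defining $\Lambda_m$ is direct.

**Lemma 6.** *If $m$ is stationary, there is a fixed subspace $W$ with $\Theta\subset W\subset\Lambda_m$ for general translates. It meets a general translate of $S_i$ in dimension $f_i=f_i(m)$, and*
$$\dim W\le\dim\Theta+\sum_i m_if_i,\qquad \dim W\le N-\sum_i m_i(s_i-f_i). \tag{3}$$
*If $\Theta=0$, then $W$ is $G$-stable.*

*Proof.* Let $S$ be a general translate of some $S_i$. Form $\Lambda_m'$ by replacing one translate in $\Lambda_m$ with a fresh one. By stationarity, $S\cap\Lambda_m$, $S\cap\Lambda_m'$ and $S\cap(\Lambda_m+\Lambda_m')$ have the same dimension, so they coincide. Replacing the translates one at a time shows that $S\cap\Lambda_m$ depends only on $S$.

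Let $W$ be spanned by $\Theta$ and all these intersections. Finitely many suffice, so $W\subset\Lambda_m$ for general translates. If $\Theta=0$, the construction is $G$-equivariant.

Now let $S$ be one of the translates in $\Lambda_m$, and form $\Lambda_m'$ by replacing it. Both $W$ and the other translates lie in $\Lambda'_m$, and $S\cap\Lambda_m'\subset W$. So the images of the translates in $V/W$ are independent, which gives the second inequality. It also shows that $W$ is spanned by $\Theta$ and its intersections with the translates, which gives the first. ∎

**Lemma 7.** *Let $\Theta=0$ and $D=\sum_i m_is_i$. If $|D-N|>s^2$, then $\dim\Lambda_m=\min(N,D)$.*

*Proof.* Since $V$ is irreducible under $G$, Lemma 6 gives $W=0$ or $W=V$.

If $D<N-s^2$, take a stationary $m'$ between $m$ and $m+s\mathbf 1$. Then $\Lambda_{m'}\ne V$, so $W=0$ and the sum is direct.

If $D>N+s^2$, discard the types with $m_i\le s$ and take a stationary $m'$ between $m-s\mathbf 1$ and $m$. The dimensions still add up to more than $N$, so the sum is not direct. Hence $W=V$. ∎

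**Lemma 8.** *Suppose $W\ne V$ meets a general $\mathbb T_x$ in dimension $f$. The closure of its orbit under the upper triangular subgroup of $G$ contains a subspace $W_0$ that is spanned by cells and contains $f$ distinct slices. If $h_j$ of these slices have direction $j$, their union has density $1-\prod_j(1-h_j/n_j)$ among all cells.*

*Proof.* By Borel's fixed point theorem, the orbit closure contains a fixed subspace $W_0$. It is spanned by a set of cells closed under lowering coordinates. By semicontinuity, $W$ and $W_0$ meet every $\mathbb T_x$ in dimension at least $f$.

Take $x$ to be the top cell $(n_1,\dots,n_d)$, which is not in $W_0$. Then $W_0$ contains $f$ cells that differ from $x$ in exactly one coordinate. Each is the top cell of a slice, and that slice lies in $W_0$. ∎

## B Absorbers under Condition (a)

Assume $N\ge4000\delta^3$. Then $d\ge4$, and $d\ge5$ if $n_1\le4$, so Lemma 1 applies.

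### B.1 Construction

Consider the curve $x(t)=(b_1+tb_2)^{\otimes4}\otimes b_1^{\otimes(d-4)}$, where $b_1,b_2$ are the first two basis vectors of each factor. Take three distinct values $t_1,t_2,t_3$. Any three general points of $(\mathbb P^1)^4$ are equivalent to these. By (1), their tangent spaces span a space $S$ of dimension $14+3(\delta-5)=3\delta-1$.

For a polynomial $f$ of degree at most four, the residues of $f(t)/\prod_l(t-t_l)^2$ sum to zero. This gives a relation $\xi_1+\xi_2+\xi_3=0$, where $\xi_l=\lambda_lx(t_l)+\mu_lx'(t_l)$ and $\mu_l\ne0$.

Move the third point by $\exp(\tau\eta)$, with $\eta$ in the Lie algebra $\mathfrak g$ of $G$. Then
$$\tau^{-1}\big(\xi_1+\xi_2+\exp(\tau\eta)\xi_3\big)\longrightarrow\eta\,\xi_3. \tag{4}$$
In the notation of (1), let $\eta$ act on factor $j$ by sending $b_1$ to $v\in Z_j'$ and the other basis vectors to zero. Then $\eta\xi_3=v\otimes(\lambda_3y(t_3)+\mu_3y'(t_3))$, where $y(t)$ is $x(t)$ with factor $j$ deleted. Since $y$ is a rational normal curve of degree at least three, $y'(t_3)\notin M_j$. So $\mathfrak g\xi_3$ has dimension at least $\delta-5\ge2$ modulo $S$. Choose a plane $E\subset\mathfrak g\xi_3$ with $E\cap S=0$.

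Take $g=576\delta^2$ general translates of the pair $(S,E)$, and one general translate of a regular member of $\mathcal D$. Let $B$ be the sum of the copies of $S$ and the tangent spaces of the quintuple. Let $E_1,\dots,E_g$ be the copies of $E$. Then $h=3g+5$ and $k-h-1\ge N/(2\delta)$.

Condition (A1) follows from (4). Apply Lemma 7 to the four types $\mathbb T_x$, $S$, $S\oplus E$ and the span of the quintuple's tangent spaces. Here $s=12\delta$ and $s^2=g/4$. This gives $\dim B=h\delta-g$ and (A2).

### B.2 The Hessian

Let $x$ be the first general point. In a basis containing $x$, let $\Theta$ be spanned by the cells differing from $x$ in at most two coordinates. Then
$$\dim\Theta=\delta+\sum_{i<j}(n_i-1)(n_j-1)\le2\delta w.$$
We show that $\Theta$ is independent of $B$ and the other $k-h-1$ tangent spaces. A form vanishing on those spaces can then be chosen to equal $F^\circ$ on $\Theta$, which proves (A3).

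Use the three types $\mathbb T_x$, $S$ and the quintuple's span, so that $s\le9\delta$. Starting from $(k-h-1,g,1)$, reach a stationary $m$ in at most $s$ steps. Then
$$\sum_i m_is_i\le N-g+81\delta^2=N_1-465\delta^2,\qquad N_1:=N-30\delta^2.$$
Take $W$ from Lemma 6 and write $\dim W=\rho N$. By Lemma 7, at least $N_1/s_i$ general translates of $S_i$ are independent. Therefore
$$f_i\le\rho Ns_i/N_1. \tag{5}$$
Substituting into (3) gives $\rho N\le2\delta w+\rho(N-465\delta^2)$. In particular $\rho\le w/(4\delta)$.

Lemma 8 now gives $1-\rho\le e^{-f_1/n_1}\le(1+f_1/n_1)^{-1}$, so
$$f_1\le\frac{\rho n_1}{1-\rho}\le\rho\Big(n_1+\frac w2\Big)=\rho\Big(\delta-\frac w2\Big).$$
This improves (5) for $i=1$ by at least $\rho w/2$. Substituting into (3) again gives $\rho m_1w/2\le2\delta w$. Since $m_1\ge N/(2\delta)$, we get $\dim W\le8\delta^2$.

By (5), every $f_i$ is at most $40\delta^3/N_1<1$. So $f(m)=0$ and the sum is direct. ∎

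## C Absorbers under Condition (b)

We may assume $N<4000\delta^3$. We choose a small $\varepsilon$, then a large integer $\kappa$, then a large $C_R$, all depending only on $R$. Condition (b) gives $n_3\ge C_R^2$, so $n_3$ and $\delta$ are as large as we need.

If $n_1<\delta/8$, the factors contain four disjoint groups, each with $\sum(n_j-1)\ge\delta/8$. Then $N\ge(\delta/8)^4$, a contradiction. Hence
$$n_1\ge\frac\delta8,\qquad n_2\ge\frac\delta{8R},\qquad N_0:=n_4\cdots n_d=O_R(\sqrt\delta),\qquad d=O(\log\delta).$$

For $j\le3$, call the first $\lfloor\varepsilon n_j\rfloor+5$ values of coordinate $j$ *low*. Let $\Theta$ be spanned by the cells in which at least two of the first three coordinates are low. It is stable under upper triangular matrices, and it has density at most $3\varepsilon$ in every slice.

### C.1 General Points Beside a Fixed Subspace

**Lemma 9.** *Let $J\subset\Theta$ be any subspace, and let $|m\delta-N|\le\varepsilon N/2$. If $|\dim J+m\delta-N|>\delta^2$, then $J$ and $m$ general tangent spaces span dimension $\min(N,\dim J+m\delta)$. The same holds in the format with $n_1,n_2,n_3$ each lowered by one.*

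*Proof.* Use Appendix A with fixed subspace $J$ and the single type $\mathbb T_x$. As in Lemma 7, it suffices to show that every stationary $m'$ within $\delta$ of $m$ has $f\in\{0,\delta\}$. Such an $m'$ satisfies $|m'\delta-N|\le\varepsilon N$.

Suppose $0<f<\delta$. Take $W$ and $W_0$ from Lemmas 6 and 8, and let $\rho$ be the density of the union of the $f$ slices. Put $z=f/\sum_j n_j$ and $a=1+1/(2R)$. In both formats $an_j\le\sum_i n_i$ for all $j$. The weighted AM–GM inequality gives
$$1-\rho=\prod_j\Big(1-\frac{h_j}{n_j}\Big)\le\prod_j\Big(1-\frac{h_j}{n_j}\Big)^{an_j/\sum_i n_i}\le(1-z)^a. \tag{6}$$

By semicontinuity, $\dim(W_0\cap\Theta)\ge\dim J$. So by (3), $W_0$ has at most $m'f$ cells outside $\Theta$. Group the slices into four sets: directions 1, 2, 3, and all the rest. Within the union of each set, $\Theta$ has density at most $3\varepsilon$. The two inequalities in (3) therefore give
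$$(1-12\varepsilon)\rho\le(1+\varepsilon)\frac f\delta,\qquad (1-\varepsilon)\Big(1-\frac f\delta\Big)\le1-\rho. \tag{7}$$

If $z\le1/2$, then (6) and concavity give $\rho\ge(2-2^{1-a})z$. Since $2-2^{1-a}>1$ and $f/\delta\le z(1+d/\delta)$, the first inequality in (7) fails.

If $z>1/2$, combine the second inequality with (6) and the bound $1-z\le(1-f/\delta)(1+d/(\delta-f))$. This gives
$$1-\varepsilon\le\Big(1+\frac d{\delta-f}\Big)(1-z)^{a-1}.$$
The right side is at most $(1+o(1))2^{1-a}$ when $\delta-f\ge\sqrt\delta$, and it is $o(1)$ otherwise. Both cases are impossible for small $\varepsilon$ and large $\delta$. ∎

### C.2 Construction

For $j\le3$, let $Z_j$ be spanned by the first $\lfloor\varepsilon n_j\rfloor$ basis vectors. Let $r$ be the largest even integer with $8r^2\le\varepsilon n_2$, and put $t=r^2\ge\varepsilon n_2/32$.

A *site* is a cell of $V_3\otimes\dots\otimes V_d$. Two sites are *neighbors* if they differ in one coordinate. A *line* is the set of sites with the last $d-3$ coordinates fixed. For a site $\alpha$,
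$$\mathbb T_{u\otimes v\otimes\alpha}=(V_1\otimes v+u\otimes V_2)\otimes\alpha\ \oplus\bigoplus_{\beta\text{ neighbor of }\alpha}\langle u\otimes v\otimes\beta\rangle.$$

**Clusters** A cluster consists of points $u_l\otimes v_l\otimes\alpha$ at one site. The $v_l$ are a general basis of a subspace $L\subset Z_2$. The $u_l$ are general in $Z_1$, and we write $K$ for their span. Each cluster also reserves an empty site $\alpha'$ on the same line.

**Pools** Choose general subspaces $D_0,\dots,D_r\subset Z_2$ with $\dim D_0=t$ and $\dim D_i=r$ for $i\ge1$. A pool consists of $2r$ clusters on one line.

- There are $r$ *hosts*, at sites $\alpha_1,\dots,\alpha_r$. Host $i$ has $L_i=\bigoplus_{0\le j\le r,\ j\ne i}D_j$.
- There are $r$ *guests*. Each has for $L$ a general $(t/2)$-dimensional subspace of $D_0$.

For each guest point $l$ and each host $i$ of the pool, choose a general plane $P_{li}\subset D_i$ and put $E_{li}=u_l\otimes P_{li}\otimes\alpha_i$. This gives $t^2/2$ planes per pool.

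Place $\kappa$ independently chosen pools on every line, using distinct sites whose third coordinate is at most $\varepsilon n_3$. There is room because $4r\kappa\le\varepsilon n_3$ by (b). Then $g=\kappa N_0t^2/2$, and we fix $\kappa$ so that
$$g\ge3N/n_3+4\delta^2. \tag{8}$$
Finally, place a regular quintuple of sub-format $(5,3,3,1,\dots,1)$ on the five unused low values of the first three coordinates.

Let $B$ be spanned by the tangent spaces at all these points and by the spaces $K\otimes L\otimes\alpha'$, one for each cluster. Then $B$ and all the planes lie in $\Theta$, and $h\le\varepsilon^2N/\delta+5$.

**Limits** Fix $p_{li}\in P_{li}$. Replace the site $\alpha$ of each cluster point by $a_l=\alpha+\tau^2\lambda_l\alpha'$, with distinct scalars $\lambda_l$. For guest points, also replace $v_l$ by $v_l(\tau)=v_l+\tau\sum_ip_{li}$.

For $l\ne l'$ in one cluster, $u_l\otimes v_{l'}(\tau)\otimes(a_l-a_{l'})$ is a difference of two tangent vectors. Dividing by $\tau^2(\lambda_l-\lambda_{l'})$ gives the limit $u_l\otimes v_{l'}\otimes\alpha'$. So all of $B$ consists of limits.

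For a guest point $l$ and a host $i$, the vector $v_l(\tau)-\tau p_{li}$ lies in $L_i$. Write it as $\sum_j\mu_j(\tau)v_j$, summing over the points of host $i$. Then
$$u_l\otimes v_l(\tau)\otimes\alpha_i-\sum_j\mu_j(\tau)\,u_l\otimes v_j\otimes a_j=\tau\,u_l\otimes p_{li}\otimes\alpha_i+O(\tau^2).$$
The first term is tangent at point $l$, and the others are tangent at the host points. This proves (A1).

**Dimension** The quintuple's span uses cells disjoint from everything else. The remainder splits over sites into subspaces of $V_1\otimes V_2$. A site receives the following:

- $K\otimes V_2+V_1\otimes L$, if it holds a cluster;
- $K\otimes L$, if a cluster reserves it;
- the vectors $u_l\otimes v_l$ from the other clusters at neighboring sites.

At host $i$, the vectors from its own guests already lie in $V_1\otimes L_i$. Omit them and list the planes $u_l\otimes P_{li}$ instead.

We claim that the listed vectors and planes are independent in $(V_1/K)\otimes(V_2/L')$. Here $L'=L$ at a cluster site and $L'=0$ elsewhere, and $K=0$ at unused sites. The relevant $u_l$ are general and independent of all other choices, so we may specialize them to basis vectors of $Z_1/K$. This space has dimension at least $6t$. It therefore suffices to split the $v_l$ and $P_{li}$ into at most $6t$ groups, each independent modulo $L'$.

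- At a host, each other host of its pool supplies at most $2t$ general vectors in an $r$-dimensional quotient. These need at most $2t$ groups in total.
- At a host, the $rt/2$ planes need $t$ groups, with $r/2$ planes in each.
- At a guest, each host of its pool has image of dimension at least $t$, so it needs at most two groups.
- In every other case the neighboring cluster's space meets $L'$ trivially, so it needs one group.

At most $2r\kappa+N_0\le t$ clusters neighbor any site, so $5t$ groups suffice. This proves the claim.

A site has $\delta-n_1-n_2+1$ neighbors. A cluster of $c$ points therefore accounts for
$$c(n_1+n_2-c)+c(c-1)+c(\delta-n_1-n_2+1)=c\delta$$
dimensions, before the $g$ omitted vectors are subtracted. So $\dim B=h\delta-g$, and the planes are independent modulo $B$. Lemma 9 with $J=B+\sum_{i\in I}E_i$ now gives (A2), since $g/4\ge\delta^2$.

### C.3 The Hessian

Let $x$ be the top cell. Let $\Sigma$ be spanned by the three slices through $x$ in directions 1, 2 and 3. It contains every cell that differs from $x$ in at most two coordinates. The quotient $V/\Sigma$ is the format with $n_1,n_2,n_3$ lowered by one, and $\dim\Sigma\le3N/n_3$.

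Let $\Lambda'$ be the sum of $B$ and $k-h-1$ general tangent spaces. Each of these maps onto a general tangent space in $V/\Sigma$. The kernel is spanned by three *shadows*, obtained by replacing one of the point's first three factors with that of $x$. By (8) and Lemma 9, the images of $B$ and of the tangent spaces are independent. So $\Lambda'\cap\Sigma$ is spanned by $B\cap\Sigma$ and the shadows.

The graph of $F^\circ$ has maximum degree at most two. Choose an independent set with $\lfloor\varepsilon n_j\rfloor+5$ vertices in factor $j$, greedily for $j=3,2,1$, and label these vertices as the low values. Then $F^\circ$ vanishes on $\Theta$.

Consider the cells $(i_1,\dots,i_d)$ in which $i_2$ and $i_3$ are neither low nor top, $i_1<n_1$, and $i_1\equiv i_2+i_3\pmod{n_1-1}$. Their shadows are distinct cells lying outside $\Theta$ and $\mathbb T_x$. Discard the at most $\delta$ cells that have a shadow in the support of $F^\circ$. Since $n_1\le Rn_2$, at least $(1-4\varepsilon)N/n_1-\delta\ge k$ cells remain.

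Specialize the $k-h-1$ points to such cells. Then $B\cap\Sigma$, $\mathbb T_x$ and the shadows are independent, and $F^\circ$ kills them all. For general points they remain independent, so some form on $\Sigma$ kills them and is good at $x$. This form vanishes on $\Lambda'\cap\Sigma$, so it extends to a form on $V$ that vanishes on $\Lambda'$.

Finally, $\mathbb T_x\cap\Lambda'=0$, so $\Lambda'+\mathbb T_x$ has the full dimension $k\delta-g$. A good annihilating form therefore persists when $x$ moves to general position. This proves (A3) and completes the proof of Proposition 3. ∎
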